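# Lower Limits of the Worst-Case Code Length and File Size in JPEG Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two explicit 8x8 pixel blocks restrict how far upper limits for JPEG Baseline coding with the typical Huffman tables can be improved. With an exact DCT and unit quantization, the first block needs 1056 luminance or 993 chrominance AC bits, so Horie's limits of 1134 and 1071 bits can be lowered by at most 78 bits. Under the rounding of the JPEG standard, the second block forces 63 stuffed bytes and yields grayscale images with asymptotically 190 bytes per block, 31% more than a budget based on Horie's limit. Conversely, for 8-bit grayscale images coded with an exact DCT, rounding and no restart markers, no image and no quantization table need asymptotically more than 210.6 bytes per block. In this setting the worst-case file size is thus determined within 11%.

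## I. INTRODUCTION

An encoder for JPEG Baseline coding [1], [2] that writes into a fixed memory space needs to know how long its output can become. Horie [3] studied this question with a view to buffers and file sizes in digital cameras. He enclosed all DCT configurations in a ball and derived upper limits for the AC code-length of an 8x8 block under the typical Huffman tables. When all quantization values are one, his limits are 1134 bits for luminance and 1071 bits for chrominance. He also gave a block with 999 and 936 bits, and we know of no longer published example. This leaves a gap of 135 bits.

The code-length, however, does not determine the size of the file. Whenever the code produces the byte FF (eight ones), the encoder must insert a zero byte after it [1]. This *byte stuffing* is not counted in [3]. Horie's luminance limit and the longest DC code add up to 1154 bits, or 144.25 bytes per block. The obvious safe allowance for stuffing doubles this to 288.5 bytes.

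Implementers are aware of long blocks. An audit of libjpeg-turbo found an out-of-bounds read caused by them [4], although a bit stream handed to a decoder need not come from any image. On the encoder side, the same library reserves 128 bytes per grayscale block, plus 2048 bytes [5]. The difficulty in finding the true worst case is that coefficients cannot be prescribed freely. The pixels are bounded integers, and for unit quantization some arrays of quantized coefficients belong to no pixel block at all [6].

In this work we assume an exact DCT and the typical Huffman tables. We first raise the lower limits for unit quantization to 1056 and 993 bits. We then treat the stuffed data of 8-bit grayscale images, quantized by rounding and coded without restart markers. For $n\ge2$ blocks, the worst case over all images and quantization tables lies between $190n-188$ and $210.6n+1$ bytes. For large images this is between 2.96 and 3.30 bytes per pixel. Horie's theorem on code-lengths is not contradicted, but it cannot be used as a limit on the file size without a large correction. To our knowledge, these are the first close limits that include byte stuffing.

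## II. THE JPEG BASELINE BIT STREAM

We recall the parts of [1] that are needed. Pixels take the values $0,\dots,255$. Let $f_{xy}$ be the pixel in row $x$ and column $y$ of a block, minus 128. The DCT coefficients are

$$F_{uv}=\sum_{x,y=0}^{7}K_{xu}f_{xy}K_{yv},\qquad K_{xu}=\tfrac12C(u)\cos\frac{(2x+1)u\pi}{16},\tag{1}$$

where $C(0)=1/\sqrt2$ and $C(u)=1$ otherwise. This transformation is orthogonal.

The standard rounds $F_{uv}/Q_{uv}$ to the nearest integer, where $Q_{uv}\ge1$ is the quantization table. Ties may be broken in any way for our purposes. In [3] the quotient is truncated, and rounding is mentioned as an alternative. We use rounding unless stated otherwise. *Unit quantization* means that all $Q_{uv}=1$, which is the scale factor $1/64$ of [3].

The *size* $s$ of an integer $a\neq0$ is defined by $2^{s-1}\le|a|<2^s$, and zero has size 0. The $s$ *amplitude bits* of $a$ are the lowest bits of $a$ if $a>0$, and those of $a-1$ in two's complement if $a<0$.

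A block is coded as a sequence of *items*, each consisting of a Huffman codeword and its amplitude bits, if any. The first item codes the difference $\Delta$ between the quantized DC coefficient and that of the previous block, which is taken to be zero for the first block. The AC coefficients follow in the zigzag order $F_{01},F_{10},F_{20},F_{11},\dots$. An item $(r,s)$ codes $r$ zeros followed by a value $a$ of size $s\ge1$. The item ZRL codes 16 zeros, and EOB codes a final run of zeros.

Except for one chrominance count in Theorem 1, we use the typical luminance tables K.3 and K.5 of [1]. Table I lists the codewords that matter most.

Table I: Luminance codewords and item lengths in bits

| Size $s$ | AC codeword $(0,s)$ | Item length | DC codeword | Item length |
|---|---|---|---|---|
| 0 | 1010 (EOB) | 4 | 00 | 2 |
| 1 | 00 | 3 | 010 | 4 |
| 2 | 01 | 4 | 011 | 5 |
| 3 | 100 | 6 | 100 | 6 |
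| 4 | 1011 | 8 | 101 | 7 |
| 5 | 11010 | 10 | 110 | 8 |
| 6 | 1111000 | 13 | 1110 | 10 |
| 7 | 11111000 | 15 | 11110 | 12 |
| 8 | 1111110110 | 18 | 111110 | 14 |
| 9 | 1111111110000010 | 25 | 1111110 | 16 |
| 10 | 1111111110000011 | 26 | 11111110 | 18 |
| 11 | | | 111111110 | 20 |

We need three further facts about these tables.

- Every codeword contains a zero, and every item has at most 26 bits.
- The items $(1,s)$ with $s\le5$ have at most 16 bits.
- The codewords $(1,s)$ with $s\ge6$ have 16 bits and begin with 1111111110.

The items of all blocks are concatenated, padded at the end with ones to a whole number of bytes, and cut into bytes. A zero byte is then inserted after each FF. Let $N$ be the resulting number of bytes for a grayscale (one-component) image with $n$ blocks and no restart markers. The file consists of these $N$ bytes and of marker segments such as headers and tables.

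The *phase* of a position in the unstuffed bit stream is the number of preceding bits modulo 8.

Proposition 1. *Suppose that an item with value $a$ of size $s$ ends at phase $p$, where $1\le p\le s$. Suppose that*

$$a>0\ \text{ and }\ 2^p\mid a+1,\qquad\text{or}\qquad a<0\ \text{ and }\ 2^p\mid a.\tag{2}$$

*If the item is the last one, or if the next codeword begins with at least $8-p$ ones, then the byte containing the last bit of the item is FF.*

*Proof.* Condition (2) says that the last $p$ amplitude bits are ones. They are the first $p$ bits of the byte. The other $8-p$ bits come from the padding or from the next codeword. ∎

## III. GENERAL STRATEGY

This section explains how the blocks were designed. The proofs do not depend on it.

A long AC code requires pixels near 0 and 255 and a nearly flat spectrum, much as for bent functions and the Walsh transform [7]. Since $K_{7-x,u}=(-1)^uK_{xu}$, the DCT splits into four 4x4 problems. For $\alpha,\beta\in\{0,1\}$ and $0\le i,j\le3$, put

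$$G^{\alpha\beta}_{ij}=f_{ij}+(-1)^\beta f_{i,7-j}+(-1)^\alpha f_{7-i,j}+(-1)^{\alpha+\beta}f_{7-i,7-j}.$$

Then

$$F_{uv}=\sum_{i,j=0}^{3}K_{iu}G^{\alpha\beta}_{ij}K_{jv}\qquad(\alpha\equiv u,\ \beta\equiv v \bmod 2).\tag{3}$$

The odd part of the DCT has a skew-circulant structure, which is known from fast algorithms [8]. Because of it, the choice

$$G^{11}=c\begin{pmatrix}-1&1&1&-1\\-1&-1&1&-1\\-1&-1&-1&1\\1&1&-1&-1\end{pmatrix}\tag{4}$$

gives sixteen coefficients of magnitude exactly $c/2$. We complete (4) to a black-and-white block with $G^{01}=(G^{10})^T$ and no coefficient near zero. Both examples are modifications of this one block. The first lifts 37 AC magnitudes above 128 and all the others above 64.

The second example exploits the fact that items $(0,7)$ and $(0,8)$ change the phase by $-1$ and $+2$. Three such items with exactly one size 8 therefore restore the phase. Starting from phase 4, they end at the following phases:

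$$(7,7,8):\ 3,2,4;\qquad(7,8,7):\ 3,5,4;\qquad(8,7,7):\ 6,5,4.\tag{5}$$

In a chain of such triples, every codeword has enough leading ones for Proposition 1. It remains to satisfy the 63 congruences (2) with integer pixels. We also keep the pixels at or below 251, so that a brightness step of 4 can supply a DC item of suitable length.

For the upper limit we use Horie's idea that the sum of the squared coefficients is bounded [3]. We combine it with an amortized count of bytes that takes the phase into account.

## IV. TWO EXAMPLE BLOCKS

Let $U$ be the block in Table II. Its DCT, evaluated from (1) or (3), is shown in Table III. Its matrix $G^{11}$ is (4) with $c=257$.

Table II: Pixel values of the block $U$

| $x\backslash y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| **0** | 0 | 255 | 2 | 0 | 4 | 0 | 253 | 255 |
| **1** | 0 | 0 | 244 | 253 | 255 | 0 | 253 | 2 |
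| **2** | 0 | 236 | 211 | 253 | 0 | 253 | 249 | 255 |
| **3** | 253 | 255 | 2 | 253 | 255 | 255 | 0 | 249 |
| **4** | 0 | 0 | 6 | 255 | 0 | 2 | 2 | 253 |
| **5** | 255 | 249 | 253 | 249 | 253 | 38 | 5 | 253 |
| **6** | 255 | 253 | 0 | 255 | 0 | 13 | 249 | 0 |
| **7** | 255 | 0 | 0 | 253 | 0 | 255 | 255 | 253 |

Table III: DCT coefficients of $U$, to within 0.01

| $u\backslash v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| **0** | 116.50 | −64.68 | 66.30 | −154.78 | 128.50 | 98.01 | −160.05 | −204.02 |
| **1** | −64.68 | −128.50 | −86.32 | −128.50 | −173.37 | −128.50 | −70.98 | 128.50 |
| **2** | −66.30 | −86.32 | 128.50 | 67.01 | −163.75 | 186.50 | −128.50 | 104.08 |
| **3** | −154.78 | 128.50 | 67.01 | −128.50 | 82.68 | −128.50 | −95.44 | 128.50 |
| **4** | −120.50 | −173.37 | 163.75 | 82.68 | 120.50 | −83.67 | 64.77 | −152.25 |
| **5** | 98.01 | 128.50 | 186.50 | 128.50 | −83.67 | −128.50 | −130.17 | −128.50 |
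| **6** | 160.05 | −70.98 | 128.50 | −95.44 | −64.77 | −130.17 | 128.50 | −67.75 |
| **7** | −204.02 | −128.50 | 104.08 | −128.50 | −152.25 | 128.50 | −67.75 | −128.50 |

Theorem 1. *With the exact DCT, unit quantization by truncation or rounding, and the typical Huffman tables, the block $U$ has an AC code-length of 1056 bits for luminance and 993 bits for chrominance. Hence neither of the limits 1134 and 1071 of [3] can be lowered by more than 78 bits.*

*Proof.* The rows of Table III contain $4,5,4,5,3,6,4,6$ AC coefficients with magnitudes between 128.4 and 205. These 37 coefficients have size 8 under either quantization rule. The other 26 have magnitudes between 64.6 and 121, and thus size 7. There are no zeros and no EOB. The luminance length is $37\cdot18+26\cdot15=1056$. The chrominance items $(0,8)$ and $(0,7)$ have 17 and 14 bits [1], which gives $37\cdot17+26\cdot14=993$. ∎

We turn to byte stuffing. Let $P$ be the block in Table IV, whose DCT is shown in Table V.

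Table IV: Pixel values of the block $P$

| $x\backslash y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| **0** | 5 | 249 | 4 | 26 | 2 | 15 | 240 | 247 |
| **1** | 24 | 3 | 232 | 220 | 221 | 7 | 251 | 24 |
| **2** | 5 | 212 | 229 | 243 | 2 | 226 | 219 | 239 |
| **3** | 240 | 211 | 56 | 227 | 229 | 237 | 7 | 244 |
| **4** | 22 | 19 | 35 | 231 | 14 | 11 | 9 | 244 |
| **5** | 247 | 246 | 223 | 228 | 249 | 50 | 43 | 249 |
| **6** | 231 | 250 | 4 | 223 | 17 | 6 | 200 | 27 |
| **7** | 250 | 4 | 52 | 231 | 32 | 245 | 228 | 218 |

Table V: DCT coefficients of $P$, to within 0.003

| $u\backslash v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| **0** | 92.750 | −48.088 | 71.108 | −160.031 | 111.000 | 82.715 | −115.775 | −159.887 |
| **1** | −64.156 | −128.461 | −63.674 | −127.910 | −160.358 | −87.555 | −63.718 | 95.495 |
| **2** | −63.660 | −72.270 | 107.320 | 70.766 | −144.329 | 158.695 | −127.992 | 79.233 |
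| **3** | −127.515 | 94.876 | 83.074 | −95.696 | 79.122 | −128.233 | −127.583 | 86.934 |
| **4** | −95.750 | −144.091 | 127.240 | 71.076 | 99.000 | −64.151 | 78.536 | −127.993 |
| **5** | 71.254 | 111.369 | 159.020 | 95.001 | −63.991 | −128.467 | −112.420 | −127.733 |
| **6** | 159.233 | −64.337 | 94.758 | −80.267 | −63.610 | −104.088 | 103.431 | −64.197 |
| **7** | −192.300 | −96.271 | 82.910 | −128.336 | −128.081 | 94.788 | −63.921 | −127.876 |

The entry closest to a rounding boundary is

$$F_{17}=\frac{415}{4}-\frac{89}{16}\sqrt2-\frac{31}{2}\sin\frac\pi8+6\cos\frac\pi8=95.4951\ldots,$$

so Table V determines all the rounded values. Table VI lists them in zigzag order. It also gives the phase at which each item ends when the first AC item begins at phase 7.

Table VI: Quantized AC coefficients of $P$ and end phases

| Positions | Values | Phases | Positions | Values | Phases |
|---|---|---|---|---|---|
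| 1 | −48 | 4 | 32–34 | 71, 159, −64 | 3, 5, 4 |
| 2–4 | −64, −64, −128 | 3, 2, 4 | 35–37 | −192, −96, 95 | 6, 5, 4 |
| 5–7 | 71, −160, −64 | 3, 5, 4 | 38–40 | 95, 99, −128 | 3, 2, 4 |
| 8–10 | −72, −128, −96 | 3, 5, 4 | 41–43 | −128, 95, 79 | 6, 5, 4 |
| 11–13 | 95, 107, −128 | 3, 2, 4 | 44–46 | −128, −64, −64 | 6, 5, 4 |
| 14–16 | 111, 83, −160 | 3, 2, 4 | 47–49 | −80, 83, −128 | 3, 2, 4 |
| 17–19 | 71, 83, −144 | 3, 2, 4 | 50–52 | −64, −128, 79 | 3, 5, 4 |
| 20–22 | 71, 159, 111 | 3, 5, 4 | 53–55 | 87, −128, −112 | 3, 5, 4 |
| 23–25 | 127, −96, −144 | 3, 2, 4 | 56–58 | −104, −128, 95 | 3, 5, 4 |
| 26–28 | −88, −116, −160 | 3, 2, 4 | 59–61 | 103, −128, −64 | 3, 5, 4 |
| 29–31 | −64, 159, 79 | 3, 5, 4 | 62–63 | −64, −128 | 3, 5 |

Proposition 2. *With unit quantization, the AC code of $P$ has 1006 bits. Suppose that it begins at phase 7, and that it is followed by a DC item of size 6 or ends the stream. Then it ends at phase 5, and the last bits of its 63 items lie in 63 different FF bytes.*

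*Proof.* Table VI has one value of size 6, 41 of size 7 and 21 of size 8. The length is therefore $13+615+378=1006$. The first item ends at phase $7+13\equiv4$, and the other phases follow from (5).

Each value in Table VI satisfies (2) for the phase listed with it. Every phase 2 is followed by the codeword $(0,8)$, which begins with six ones. Every other phase is at least 3. Except at position 63, it is followed by a codeword that begins with at least five ones. At position 63 the phase is 5, and the DC codeword 1110 or the padding supplies three ones.

Thus Proposition 1 applies to all 63 items. The bytes are different because each item has more than eight bits. ∎

Let $P'$ be $P$ with 4 added to every pixel. Its largest pixel is 255. It has the same AC coefficients as $P$, and its rounded DC coefficient is 125 instead of 93.

Theorem 2. *Consider a grayscale image of $n\ge2$ complete blocks. In coding order, let the first block have the constant value 129, and let the others be $P,P',P,P',\dots$. With the exact DCT, unit quantization by rounding, the typical luminance Huffman tables and no restart markers,*

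$$N\ge190n-188.\tag{6}$$

*Proof.* The first block has $\Delta=8$ and an EOB, which take $7+4$ bits. The second block has $\Delta=85$, which takes 12 bits. Its AC code therefore begins at phase $23\equiv7$. Each later block has $\Delta=\pm32$, of size 6, which takes 10 bits. By induction, its AC code begins at phase $5+10\equiv7$.

Proposition 2 now gives at least $63(n-1)$ stuffed bytes. The unstuffed stream has $1016(n-1)+13$ bits, which fill $127(n-1)+2$ bytes. The sum is $190(n-1)+2$. ∎

## V. AN UPPER LIMIT THAT INCLUDES BYTE STUFFING

We now show that Theorem 2 is close to optimal. Fix any grayscale image with $n$ blocks and any quantization table. To each item we attach the following numbers:

- its length $\ell$ in bits, and the phase $p$ at which it begins;
- the number $m\ge1$ of coefficients that it codes;
- the number $z$ of FF bytes of the padded stream whose *first* bit lies in the item.

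Define the *weight* of the item by

$$w=\ell-\left\lfloor\frac{p+\ell}{8}\right\rfloor+7z.\tag{7}$$

Let $L$ be the total number of bits before padding. The floor terms add up to $\lfloor L/8\rfloor$, and $N=\lceil L/8\rceil+\sum z$. Since $7\lceil L/8\rceil\le L-\lfloor L/8\rfloor+6$, we obtain

$$7N\le\sum w+6.\tag{8}$$

Define the *energy* of the item by

$$e=\begin{cases}\left((2|a|-1)/127\right)^2&\text{for an AC item with value }a\ne0,\\ \left((|\Delta|-1)/127\right)^2&\text{for a DC item with }\Delta\neq0,\\ 0&\text{otherwise.}\end{cases}$$

AC items of sizes $7,8,9,10$ have $e\ge1,4,16,64$, respectively. The same four bounds hold for DC items of sizes $8,9,10,11$.

Proposition 3. *The energies of all items satisfy $\sum e\le258.03\,n$.*

*Proof.* We have $|f_{xy}+\frac12|\le127.5$. Adding $\frac12$ to all pixels adds 4 to $F_{00}$ and leaves the AC coefficients unchanged. Let $X_i$ be the value of $F_{00}+4$ in block $i$. By orthogonality,

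$$X_i^2+\sum_{(u,v)\ne(0,0)}F_{uv}^2\le64\cdot127.5^2=1040400.\tag{9}$$

An AC coefficient that is quantized to $a\neq0$ satisfies $F_{uv}^2\ge(|a|-\frac12)^2=63.5^2e$, because $Q_{uv}\ge1$.

Put $X_0=4$. A nonzero DC difference in block $i$ satisfies $|\Delta|-1\le|X_i-X_{i-1}|$. Hence the DC item has

$$63.5^2e\le\tfrac14(X_i-X_{i-1})^2\le\tfrac12(X_i^2+X_{i-1}^2).$$

Summing over all items and using (9) gives $63.5^2\sum e\le1040400\,n+8$, which implies the claim. ∎

Call an item *exceptional* if it is an item $(0,9)$ with $p=0$ and an FF byte begins at its last bit.

Proposition 4. *An exceptional item satisfies $w\le19m+e+1$. Every other item satisfies $w\le19m+e$. An item that directly follows an exceptional one satisfies $w\le19m+e-1$.*

*Proof.* At most $\lceil\ell/8\rceil$ bytes begin in an item. Since $\ell\le26$, we always have $w\le23+28=51$.

If a codeword ends in zero and does not contain eight consecutive ones, no FF byte begins in it. By Table I, each of the items EOB, $(0,s)$ with $s\le8$, and DC with $s\le8$ either has $\ell\le8$, or has such a codeword and at most eight amplitude bits. All these items therefore have $z\le1$.

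We go through the cases.

1. *EOB, $(0,s)$ with $s\le6$, and DC with $s\le7$.* Here $\ell\le13$, so $w\le12+7=19$.

2. *DC with $s=8$.* Here $w\le13+7=20$ and $e\ge1$.

3. *$(0,7)$.* Here $e\ge1$. If $p\ge1$ or $z=0$, then $w\le20$. If $p=0$ and $z=1$, then $w=21$ and the FF byte contains all seven amplitude bits. In that case $a=127$ and $e>3$.

4. *$(0,8)$.* Here $w\le16+7=23$ and $e\ge4$.

5. *DC with $s=9$.* Here $w=14+7z$ and $e\ge4$, which settles $z\le1$. If $z=2$, both FF bytes begin among the nine amplitude bits, so all nine are ones. Then $\Delta=511$, $e>16$ and $w=28$.

6. *DC with $s=10$.* No FF byte begins in the codeword. Hence $z\le2$ and $w\le30$, while $19m+e\ge35$.

7. *DC with $s=11$, $(0,10)$, $(1,s)$ with $s\ge9$, $(r,s)$ with $r\ge2$, and ZRL.* Here $19m+e\ge54$ and $w\le51$.

8. *$(1,s)$ with $s\le8$.* If $s\le5$, then $\ell\le16$ and $z\le2$. Otherwise $\ell\le24$, so at most three bytes begin in the item. One of them contains the tenth bit of the codeword, which is zero, so again $z\le2$. Thus $w\le21+14=35$, while $19m=38$.

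9. *$(0,9)$.* Here $19m+e\ge35$. An FF byte begins in the codeword only if $p=0$ or $p=7$. Two bytes begin among the nine amplitude bits only if $p=0$.
   - If $1\le p\le6$, then $z\le1$ and $w\le29$.
   - If $p=7$, then $z\le2$ and $w\le21+14=35$.
   - If $p=0$, FF bytes can begin only at bits 1, 17 and 25. If one begins at bit 17, then $a\ge510$ and $e>64$, which suffices. Otherwise $w=29$, unless the item is exceptional, in which case $w=36$.

This proves the first two assertions. An item that follows an exceptional one begins at phase 1, and the next seven bits of the stream are ones. Since every codeword contains a zero, its codeword begins with seven ones. It therefore belongs to case 6, 7 or 8, or to case 9 with $p=1$. In each of these cases $w\le19m+e-1$. ∎

When we add the inequalities of Proposition 4, the excess of each exceptional item is cancelled by its successor, unless it is the last item of the stream. Since $\sum m=64n$, inequality (8) and Proposition 3 give

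$$7N\le19\cdot64\,n+258.03\,n+1+6=1474.03\,n+7.$$

We have proved the following.

Theorem 3. *Let an 8-bit grayscale image with $n$ blocks be coded with the exact DCT, any quantization table, rounding, the typical luminance Huffman tables and no restart markers. Then*

$$N\le210.6\,n+1.\tag{10}$$

## VI. DISCUSSION

Table VII collects the results. The first two rows are for unit quantization. The last row is for the setting of Theorem 3, as $n\to\infty$.

Table VII: Limits on the worst case

| Quantity | Example in [3] | Lower limit | Upper limit | Upper/lower |
|---|---|---|---|---|
| Luminance AC bits | 999 | 1056 | 1134 [3] | 1.074 |
| Chrominance AC bits | 936 | 993 | 1071 [3] | 1.079 |
| Bytes per block, with stuffing | – | 190 | 210.6 | 1.108 |

The block $P$ has only 1006 AC bits, well below Horie's limit. The excess of 190 bytes over the budget of 144.25 bytes is thus due entirely to stuffing, and no improvement of the code-length limit can remove it.

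The energy condition (9) alone cannot improve Theorem 3 by much. Consider AC values made of twelve triples $(-64,-64,-128)$ and nine triples $(-128,-256,-32)$, with unquantized magnitudes smaller by $\frac14$. After the constant block of Theorem 2, repeat these values with DC coefficients alternating between $-24$ and $-8$. The left side of (9) is then below 1038405. Every triple begins at phase 5, and from the third block on each block takes 136 bytes before stuffing. Each block also produces at least 71 FF bytes: one at the end of each of the first 62 AC items, and one more inside each codeword $(0,9)$. This makes 207 bytes per block. We do not claim that these coefficients come from pixels. They show that any limit below 207 must use more about the pixels than (9).

The exact maxima remain open, as do close lower limits for the coarser scale factors of [3] and close limits for stuffed color images. Our results assume the exact DCT. An encoder with a fixed-point DCT may round some entries of Table V differently, and the block $P$ would then have to be adapted to it.

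## REFERENCES

[1] *Information Technology – Digital Compression and Coding of Continuous-Tone Still Images – Requirements and Guidelines*, ITU-T Recommendation T.81 / ISO/IEC 10918-1, 1992.

[2] W. B. Pennebaker and J. L. Mitchell, *JPEG Still Image Data Compression Standard*. New York: Van Nostrand Reinhold, 1993.

[3] K. Horie, "An Upper Limit of AC Huffman Code Length in JPEG Compression," arXiv:0901.2954, 2009.

[4] M. Heiderich, J. Horn, M. Wege, and D. Weißer, "Pentest-Report libjpeg-turbo 11.2015 – 01.2016," Cure53, finding LJT-01-005.

[5] D. R. Commander et al., libjpeg-turbo, version 3.0.0, worst-case buffer size in `turbojpeg.c`, 2023.

[6] E. Levecque, J. Butora, and P. Bas, "Finding Incompatible Blocks for Reliable JPEG Steganalysis," arXiv:2402.13660, 2024.

[7] O. S. Rothaus, "On 'bent' functions," *J. Combinatorial Theory, Ser. A*, vol. 20, pp. 300–305, 1976.

[8] E. Feig and S. Winograd, "Fast algorithms for the discrete cosine transform," *IEEE Trans. Signal Processing*, vol. 40, pp. 2174–2193, 1992.
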